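\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\lito}{\mathrm{o}}

\begin{document}
\title{A short proof that $n=1$ credible intervals are asymptotically
  valid confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  One observation from a symmetric location-scale family is enough to
  build a confidence interval for the location, even when the scale is
  unknown. Gerard (2026) found a prior whose equal tailed
  $(1-\alpha)100\%$ credible interval has confidence error probability
  $\alpha+\bigO(\alpha^2)$ as $\alpha\to0$. His proof expands the tails
  of the posterior and of a confidence distribution, and then matches
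  them. We give a direct proof from one change of variables and one
  pointwise inequality. Under the same assumptions, it gives the smaller
  remainder $\lito(\alpha^2)$, uniformly over the parameters. The same
  change of variables shows that the error exceeds $\alpha$ by about
  $2.03\alpha^5$ in the normal family, and recovers the exactness of the
  intervals in the Cauchy family.
\end{abstract}

\section{Introduction}

Let $\rho(\cdot)$ be a known density that is symmetric about 0, and
consider one draw
\begin{align}
  \label{eq:model}
  X \sim \frac{1}{\sigma}\rho\left(\frac{x-\mu}{\sigma}\right),
\end{align}
with $\mu$ and $\sigma$ both unknown. Fix a number $A$ before seeing
$X$. If $\eta$ is large enough, the interval
\begin{align}
  \label{eq:classical}
  \frac{X+A}{2} \pm \eta|X-A|
\end{align}
covers $\mu$ with probability at least $1-\alpha$ at every
$(\mu,\sigma)$ \citep{blachman1987}. Intervals of this kind go back to
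\citet{abbott1962}, and their later study includes \citet{edelman1990},
\citet{rodriguez1996}, \citet{wall2001}, and
\citet{portnoy2019}. \citet{gerard2026} gave them a Bayesian origin. His
main result on credible intervals (his Theorem~3) exhibits a prior whose
equal tailed credible interval has confidence error probability
$\alpha+\bigO(\alpha^2)$.

Why should this be true? The only proof we know of, the original one,
goes by way of \eqref{eq:classical}. It derives the posterior and
expands its tails. It then finds the error probability of
\eqref{eq:classical}, expands that in $1/\eta$, maximizes the leading
term over the nuisance parameter, converts the result into the tail of a
confidence distribution, and matches the two tails. Maximizing the
leading term also calls for a remainder that is uniform in the nuisance
parameter, which an expansion at each fixed value does not supply.

Can we work with the credible interval alone? We show that we can. The
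interval misses exactly when the ratio $T=(\mu-X)/(\mu-A)$ lands in a
short window around 1 that has posterior probability $\alpha$. Every
possible sampling density of $T$ lies under a single hyperbola, and the
prior makes the posterior density of $T$ tangent to that hyperbola at
1. So no sampling distribution can give the window much more than
$\alpha$. This argument needs no comparison interval, confidence
distribution, or tail expansion, and uniformity is automatic.

The ingredients have precedents. That a pivot has the same posterior and
sampling distributions under a right Haar prior is classical
(\citealp[Section~6.6]{berger1985}; \citealp{severini2002};
\citealp[Lemma~1]{marchand2012}), and Theorem~1 of \citet{gerard2026} is
the corresponding calculation for $1/(\mu-A)$. Error probabilities of
$n=1$ intervals are written as integrals over a window by
\citet{blachman1987}, \citet{rodriguez1996}, and \citet{portnoy2019},
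and \citet{edelman1990} gives non-asymptotic bounds on them. Bounding a
density by its maximum over the scale is familiar from the Bayes factor
bounds of \citet{edwards1963}. Our contribution is to compare that bound
directly with the posterior density.

Section~\ref{sec:general} states the theorem and gives its whole proof,
which relies on no outside result. Sections~\ref{sec:normal}
and~\ref{sec:cauchy} specialize to the normal and Cauchy families, and
Section~\ref{sec:discussion} is a discussion. Appendix~\ref{sec:proofs}
holds the proofs of three supplementary results, none of which the main
theorem uses.

\section{Coverage of $n=1$ credible intervals}

\subsection{Coverage: symmetric location-scale family}
\label{sec:general}

We keep the notation of \citet{gerard2026}: $Y=X-A$, $\beta=\mu-A$, and
$\nu=|\beta|/\sigma$. For $\beta\neq0$, substituting $\sigma=|\beta|/\nu$
in \eqref{eq:model} and using symmetry gives the likelihood
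\begin{align}
  \label{eq:lik}
  f(y|\beta,\nu) = \frac{\nu}{|\beta|}\,
  \rho\left(\nu\left(1-\frac{y}{\beta}\right)\right).
\end{align}
Let $\tilde\nu$ be a maximizer of $\nu\rho(\nu)$ over $\nu>0$, and let
$M=\tilde\nu\rho(\tilde\nu)$. Since $\rho(\cdot)$ is a symmetric density,
$M>0$. Gerard's prior is
\begin{align}
  \label{eq:prior}
  \pi(\beta,\nu) = |\beta|^{-1}\delta_{\tilde\nu}(\nu),
\end{align}
where $\delta_{\tilde\nu}$ puts all of its mass on $\tilde\nu$. For
$Y\neq0$, which holds with probability one, let $C_\alpha(Y)$ be the
closed interval between the $\alpha/2$ and $1-\alpha/2$ posterior
quantiles of $\beta$. Its confidence error probability is the worst case
\begin{align}
  \alpha^* = \sup_{\mu\in\mathbb{R},\,\sigma>0}
  \Pr\nolimits_{\mu,\sigma}\big(\beta\notin C_\alpha(Y)\big).
\end{align}
The credible interval $A+C_\alpha(X-A)$ for $\mu$ has the same error
probability. Theorem~\ref{theo:main} is Gerard's Theorem~3, with
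$\bigO(\alpha^2)$ improved to $\lito(\alpha^2)$.

\begin{theorem}
  \label{theo:main}
  If $\rho(\cdot)$ is differentiable at $\tilde\nu$, then
  $\alpha \leq \alpha^* \leq \alpha+\lito(\alpha^2)$ as $\alpha\to0$.
\end{theorem}

\begin{proof}
  Let $T=1-Y/\beta$ and $q_\nu(t)=\nu\rho(\nu t)$. With $t=1-y/\beta$,
  \eqref{eq:lik} gives
  \begin{align}
    f(y|\beta,\nu) = q_\nu(t)\left|\frac{\partial t}{\partial y}\right|
    \quad\text{and}\quad
    \frac{f(y|\beta,\tilde\nu)}{|\beta|}
    = \frac{1}{|y|}\,q_{\tilde\nu}(t)
      \left|\frac{\partial t}{\partial\beta}\right|.
  \end{align}
  So $T$ has sampling density $q_\nu$ and, whatever the value of $Y$,
  posterior density $q_{\tilde\nu}$.

  Since $q_{\tilde\nu}$ is continuous at 1 and $q_{\tilde\nu}(1)=M>0$,
  for small $\alpha$ there are unique constants $0<a<1<b$ such that
  $(a,1)$ and $(1,b)$ each have posterior probability $\alpha/2$, and
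  they satisfy $b-a=\bigO(\alpha)$. The map $t\mapsto\beta=Y/(1-t)$ sends
  these two intervals onto half-lines on opposite sides of 0, which are
  therefore the two tails that $C_\alpha(Y)$ leaves out. Thus
  $C_\alpha(Y)$ always covers $\beta=0$, and misses any other $\beta$
  with probability
  \begin{align}
    \label{eq:risk}
    R(\nu) = \Pr\nolimits_\nu(a<T<b) = \int_a^b q_\nu(t)\dd t.
  \end{align}
  In particular, $R(\tilde\nu)=\alpha$.

  By the definition of $M$,
  \begin{align}
    \label{eq:envelope}
    q_\nu(t) = \frac{\nu t\,\rho(\nu t)}{t} \leq \frac{M}{t}
    \quad\text{for all } \nu>0 \text{ and } t>0.
  \end{align}
  The gap $g(t)=M/t-q_{\tilde\nu}(t)$ is thus nonnegative. It is zero
  and differentiable at $t=1$, so $g'(1)=0$ and
  $g(t)=\lito(|t-1|)$. Hence
  \begin{align}
    \label{eq:sandwich}
    \alpha \leq \alpha^* = \sup_{\nu>0}R(\nu)
    \leq \int_a^b\frac{M}{t}\dd t
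    = \alpha+\int_a^b g(t)\dd t
    = \alpha+\lito(\alpha^2).
  \end{align}
\end{proof}

\begin{enumerate}[label=\textit{Note \arabic*.}, wide=0pt]
\item Until the last equality in \eqref{eq:sandwich}, only continuity at
  $\tilde\nu$ is needed, so other smoothness conditions can be read off
  from $g(\cdot)$. Continuity alone gives the remainder $\lito(\alpha)$,
  which is Note~2 of \citet{gerard2026}. The remainder is
  $\bigO(\alpha^2)$ if $\rho(u)-\rho(\tilde\nu)=\bigO(|u-\tilde\nu|)$ as
  $u\to\tilde\nu$, and is $\bigO(\alpha^3)$ if $\rho(\cdot)$ is twice
  differentiable at $\tilde\nu$.
\item The exponent 2 in Theorem~\ref{theo:main} cannot be raised. For
  each $0<\gamma<1$, Appendix~\ref{sec:proofs} gives a density that
  satisfies the assumptions and has
  $\alpha^*-\alpha\geq c\alpha^{2+\gamma}$ for some $c>0$ and all small
  $\alpha$.
\end{enumerate}

Although the proof never mentions interval \eqref{eq:classical}, the
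connection to it can be recovered afterward
(Corollary~\ref{cor:endpoints}).

\begin{corollary}
  \label{cor:endpoints}
  Let $\rho(\cdot)$ be differentiable at $\tilde\nu$, and choose
  $\eta>1/2$ so that \eqref{eq:classical} has worst-case error
  probability $\alpha$. As $\alpha\to0$, both \eqref{eq:classical} and
  the credible interval for $\mu$ have endpoints
  \begin{align}
    \frac{X+A}{2} \pm \left(\frac{2M}{\alpha}+\lito(1)\right)|X-A|,
  \end{align}
  where the $\lito(1)$ terms are nonrandom and may differ between
  endpoints.
\end{corollary}

\subsection{Coverage: normal family}
\label{sec:normal}

For the standard normal density $\phi(\cdot)$, with CDF $\Phi(\cdot)$, we
have $\tilde\nu=1$ and $M=(2\pi e)^{-1/2}$. The window has endpoints
$a=\Phi^{-1}(\Phi(1)-\alpha/2)$ and $b=\Phi^{-1}(\Phi(1)+\alpha/2)$. Here
\eqref{eq:risk} can be maximized in closed form, and the excess error is
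far smaller than the general bound.

\begin{theorem}
  \label{theo:normal}
  If $\rho(\cdot)=\phi(\cdot)$, then
  $\alpha^* = \alpha+(\pi e/6)^2\alpha^5+\bigO(\alpha^7)$ as
  $\alpha\to0$.
\end{theorem}

The leading term of the excess is $2.0\times10^{-5}$ at $\alpha=0.1$ and
$6.3\times10^{-7}$ at $\alpha=0.05$. This accounts for the values
$2.18\times10^{-5}$ and $6\times10^{-7}$ that \citet[Table~1]{gerard2026}
found numerically.

\subsection{Coverage: Cauchy family}
\label{sec:cauchy}

For $\rho(u)=1/[\pi(1+u^2)]$, we again have
$\tilde\nu=1$. \citet[Corollary~2]{gerard2026} showed that the credible
intervals are then exact, by computing both the posterior and the
confidence distribution. The result also follows directly from
\eqref{eq:risk}.

\begin{corollary}
  If $\rho(\cdot)$ is standard Cauchy, then $\alpha^*=\alpha$ for all
  $0<\alpha\leq1/2$.
\end{corollary}
\begin{proof}
  For $\alpha<1/2$, the window has endpoints
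  $a=\tan(\pi/4-\pi\alpha/2)>0$ and $b=1/a$, and the derivation of
  \eqref{eq:risk} applies unchanged. Thus
  \begin{align}
    R(\nu) = \frac{\arctan(\nu b)-\arctan(\nu a)}{\pi}
    = \frac{1}{\pi}\arctan\left(\frac{(b-a)\nu}{1+\nu^2}\right)
    \leq R(1) = \alpha.
  \end{align}
  For $\alpha=1/2$, the window is $(0,\infty)$ and $C_\alpha(Y)$ has
  endpoints 0 and $Y$. It covers $\beta=0$, and misses any other $\beta$
  with probability $\Pr(T>0)=1/2$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof gives each factor of prior \eqref{eq:prior} one job. The factor
$|\beta|^{-1}$ makes the posterior density of $T$ one of its sampling
densities, so the error at that value of $\nu$ is exactly $\alpha$. The
point mass at $\tilde\nu$ picks the sampling density that is largest at
$t=1$. That point corresponds to $\beta=\pm\infty$, so it is where the
errors occur when $\alpha$ is small. This is the fattest-tails criterion
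of \citet{gerard2026}, stated on a scale where both tails sit at one
finite point.

Why is the credible interval closer to \eqref{eq:classical} than to the
$n=1$ intervals centered at $X$ or at $A$? \citet{gerard2026} noticed
this and suggested a heuristic reason. Corollary~\ref{cor:endpoints}
shows that the midpoint of the credible interval converges to $(X+A)/2$
in every family covered by Theorem~\ref{theo:main}. The cause is that
$M/t$ is the density of a uniform measure in $\log t$. The window is
therefore nearly symmetric under $t\mapsto1/t$, and this map reflects
$\mu$ about $(X+A)/2$.

We have treated only the credible interval construction. Gerard's second
construction, based on Bayes factors, and its extension to $n\geq2$ are
separate results that do not depend on the theorem reproved here.

\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
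\renewcommand{\theHequation}{S\arabic{equation}}

\section{Proofs of supplementary results}
\label{sec:proofs}

\paragraph{Note 2}
\begin{proof}
  Define
  \begin{align}
    k(s) =
    \begin{cases}
      M(1-|s|^{1+\gamma}) & \text{if } -1\leq s\leq0,\\
      M(1-s^2) & \text{if } 0<s\leq1,\\
      0 & \text{otherwise,}
    \end{cases}
  \end{align}
  with $M$ chosen so that $k(\cdot)$ integrates to $1/2$. Then
  $\rho(u)=k(\log|u|)/|u|$, with $\rho(0)=0$, is a continuous symmetric
  density. The function $u\rho(u)$ has its unique maximum $M$ at
  $\tilde\nu=1$, where $\rho(\cdot)$ is differentiable. Let $r=-\log a$
  and $L=\log(b/a)$. Then $L=\bigO(\alpha)$, and $r\geq\alpha/(2M)$
  because $k\leq M$. For small $\alpha$,
  \begin{align}
    \alpha = \int_{-r}^{L-r}k(s)\dd s
    \leq ML-\frac{Mr^{2+\gamma}}{2+\gamma}
    \quad\text{and}\quad
    R(1/a) = \int_0^L k(s)\dd s = ML-\frac{ML^3}{3}.
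  \end{align}
  So $\alpha^*-\alpha\geq Mr^{2+\gamma}/(2+\gamma)-ML^3/3$, which is at
  least $c\alpha^{2+\gamma}$ for small $\alpha$ since $\gamma<1$.
\end{proof}

\paragraph{Corollary~\ref{cor:endpoints}}
\begin{proof}
  The endpoints of $C_\alpha(Y)$ are $Y/(1-a)$ and $Y/(1-b)$. Integrating
  $M/t=q_{\tilde\nu}(t)+g(t)$ over $(a,1)$ and over $(1,b)$ shows that
  $-\log a$ and $\log b$ both equal
  $\alpha/(2M)+\lito(\alpha^2)$. Since $1/(1-e^s)=1/2-1/s+\bigO(s)$, the
  endpoints are $Y[1/2\pm2M/\alpha+\lito(1)]$. Adding $A$ gives the claim
  for the credible interval.

  Interval \eqref{eq:classical} always covers $\mu=A$. Otherwise it
  misses when $|1+T|>2\eta|1-T|$. This is the event $e^{-w}<T<e^w$, where
  $w>0$ is defined by $2\eta=\coth(w/2)$. The worst-case error
  probability is therefore
  \begin{align}
    W(w) = \sup_{\nu>0}\int_{e^{-w}}^{e^w}q_\nu(t)\dd t.
  \end{align}
  This function is nondecreasing, is positive for $w>0$, vanishes at 0,
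  and is Lipschitz by \eqref{eq:envelope}. So $W(w)=\alpha$ has a
  solution for small $\alpha$, and the solutions tend to 0 with
  $\alpha$. Taking $\nu=\tilde\nu$ for the lower bound and using
  \eqref{eq:envelope} for the upper bound,
  \begin{align}
    2Mw-\int_{e^{-w}}^{e^w}g(t)\dd t \leq W(w) \leq 2Mw.
  \end{align}
  Hence $\alpha=2Mw+\lito(w^2)$, and
  $\eta=1/w+\bigO(w)=2M/\alpha+\lito(1)$.
\end{proof}

\paragraph{Theorem~\ref{theo:normal}}
\begin{proof}
  Let $\epsilon=\alpha/(2M)$ and $K(s)=\Phi(e^s)-\Phi(1)$. The function
  $K(\cdot)$ is smooth, and
  \begin{align}
    K'(s) = M\exp\left(s-\frac{e^{2s}-1}{2}\right)
    = M\left(1-s^2+\bigO(s^3)\right).
  \end{align}
  Write $a=e^{m-w}$ and $b=e^{m+w}$. Inverting $K(m\pm w)=\pm M\epsilon$
  gives $m\pm w=\pm(\epsilon+\epsilon^3/3)+\bigO(\epsilon^4)$. So
  $m=\bigO(\epsilon^4)$ and $w=\epsilon+\bigO(\epsilon^3)$.

  The derivative $R'(\nu)=b\phi(\nu b)-a\phi(\nu a)$ changes sign once on
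  $\nu>0$, from positive to negative, at
  $\nu^2=2\log(b/a)/(b^2-a^2)=2we^{-2m}/\sinh(2w)$. Thus
  \begin{align}
    H(x) = R(e^x) = K(x+m+w)-K(x+m-w)
  \end{align}
  has its global maximum at
  \begin{align}
    x_* = -m-\frac12\log\left(\frac{\sinh(2w)}{2w}\right)
    = -\frac{\epsilon^2}{3}+\bigO(\epsilon^4).
  \end{align}
  Since $H'(x_*)=0$, Taylor's theorem gives
  $\alpha^*-\alpha=H(x_*)-H(0)=-H''(\xi)x_*^2/2$ for some $\xi$ between
  $x_*$ and 0. As $K'''(0)=-2M$ and $\xi+m=\bigO(\epsilon^2)$,
  \begin{align}
    H''(\xi) = 2wK'''(\xi+m)+\bigO(w^3) = -4M\epsilon+\bigO(\epsilon^3).
  \end{align}
  Therefore
  \begin{align}
    \alpha^*-\alpha = \frac{2M}{9}\epsilon^5+\bigO(\epsilon^7)
    = \frac{\alpha^5}{144M^4}+\bigO(\alpha^7)
    = \left(\frac{\pi e}{6}\right)^2\alpha^5+\bigO(\alpha^7).
  \end{align}
\end{proof}

\end{document}
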